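# Sharp ergodic rates for primal-dual splitting under nondecreasing metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable metric primal-dual splitting schemes have an ergodic $O(1/k)$ gap, with a dimension-free constant, when their metrics are nonincreasing. Rules that only shrink coordinate stepsizes move the metric the other way. We determine the cost of this reversal.

Consider the unrelaxed proximal point and forward-backward algorithms with unit stepsize, a $1$-Lipschitz gradient term, a domain of diameter $D$ in dimension $d$, and metrics $I\preceq U_0\preceq U_1\preceq\cdots\preceq(1+\delta)I$ with $\delta\le 1$. We prove that the worst-case gap of the $k$th ergodic iterate is
$$\frac{D^2\,(1+\delta\min\{d,\sqrt k\})}{k}$$
up to absolute constants, and that the last iterate has gap $O(D^2/\sqrt k)$ in every dimension. Once $\delta\min\{d,\sqrt k\}$ exceeds an absolute constant, the lower bound holds on the whole affine hull of the iterates, and also for forward-backward-forward splitting. In a larger dimension, it holds for the Chambolle–Pock algorithm with diagonal stepsizes that are each cut at most once. Finally, in infinite dimension and without a bounded domain, we give a problem with a unique solution on which the proximal point iterates tend to infinity.

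## 1. Introduction

Primal-dual splitting schemes solve structured convex problems by applying a classical operator splitting method in a product space. The metric of that space determines the stepsizes, and it is often updated during the run. Our guiding example is the problem of minimizing $f_0(x)+h(Bx)$ with the preconditioned Chambolle–Pock algorithm [4, 16]:
$$
\begin{aligned}
x^{n+1}&=(U_n+\partial f_0)^{-1}\big(U_nx^n-B^*y^n\big),\\
y^{n+1}&=(U_n'+\partial h^*)^{-1}\big(U_n'y^n+B(2x^{n+1}-x^n)\big).
\end{aligned}\tag{1.1}
$$

Davis [7, Theorem 3.2] proved ergodic $O(1/k)$ rates for the variable metric proximal point algorithm (PPA), forward-backward splitting (FBS), and forward-backward-forward splitting (FBF). This covers (1.1) [7, Section 5.2.1]. His hypothesis is the one-sided condition of Combettes and Vũ [6, 18]: the metrics are uniformly bounded above and below, and
$$U_{n+1}\preceq(1+\eta_n)U_n,\qquad \eta_n\ge 0,\qquad \textstyle\sum_n\eta_n<\infty. \tag{1.2}$$

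**Application: coordinatewise stepsizes.** When the metrics in (1.1) are diagonal, their entries are reciprocal stepsizes. Condition (1.2) lets the stepsizes *grow* freely within the admissible range. Monotone backtracking and AdaGrad-type rules [9, 10] make them *shrink*. One might expect this to be harmless if each stepsize is cut only once, and only by one percent. We show that, in high dimension, such cuts can force the objective error of every average of the first $k$ iterates to be $\Omega(1/\sqrt k)$.

### 1.1. Goals, challenges, and approaches

We ask how much of Davis's ergodic theorem survives when the order in (1.2) is reversed.

In dimension $d$, nondecreasing metrics between $I$ and $(1+\delta)I$ satisfy (1.2) with $\sum_n\eta_n\le\delta d$. On a bounded domain, the trace argument of Duchi, Hazan, and Singer [9] gives the bound $O((1+\delta d)/k)$. This guarantees no progress until $k$ exceeds $\delta d$. Other variable metric analyses assume that the changes are summable in both directions [13, 15], which again introduces the dimension. We know of no dimension-free gap bound for nondecreasing metrics, and of no ergodic lower bound beyond $\Omega(1/k)$.

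Existing slow examples do not answer the question. Those in [8, 12] concern the last iterate in a fixed metric, where averaging restores the $O(1/k)$ gap. Chen, Sun, Yuan, Zhang, and Zhao [5] give an $\Omega(1/\sqrt k)$ bound for ergodic ADMM iterates, but it concerns the KKT residual rather than the gap.

The difficulty is that nondecreasing metrics force the step length to decrease, and every turn of the trajectory shortens it further (Lemma 2.1). A slow trajectory must therefore keep a large gap while losing almost no speed. We use a traveling bump and raise the metric at its crest, where the displacement is largest and the velocity is zero.

Our contributions are as follows.

(i) On bounded domains, we prove a dimension-free $O(1/\sqrt k)$ nonergodic rate for unrelaxed PPA and FBS, and we deduce an ergodic rate (Section 3).

(ii) We match the ergodic rate in all three parameters $k$, $d$, and $\delta\le 1$. We also show that with relaxation parameter $2$, which Davis's theorem allows, the ergodic gap need not tend to zero in infinite dimension (Section 4).

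(iii) We extend the lower bound to (1.1) and to arbitrary post-processing of the PPA iterates, and we construct an infinite-dimensional problem on which PPA diverges (Section 5).

Prescribing an orbit and then fitting an operator to it is an old strategy [11]; see [2, 14] for recent uses. We fit the objective by standard convex interpolation [17], and we make the metrics diagonal by Naimark's dilation. The new ingredients are the orbit and its metrics.

### 1.2. Definitions and notation

Throughout, $\mathbf H$ is a real Hilbert space of dimension $d\le\infty$, and $\Gamma_0(\mathbf H)$ is the set of closed proper convex functions on it. We write $\|z\|_U^2=\langle Uz,z\rangle$, use $\preceq$ for the Loewner order, and denote the indicator function of a set $C$ by $\iota_C$. Standard facts about monotone operators are taken from [1]. Constants in $O(\cdot)$ are absolute unless stated otherwise.

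### 1.3. Assumptions

**Assumption 1 (Nondecreasing metrics).** For some $\delta\in(0,1]$, the self-adjoint maps $U_n$ satisfy $I\preceq U_0\preceq U_1\preceq\cdots\preceq(1+\delta)I$.

The upper bounds also need the following condition on the function $f$ of Problem 1 below.

**Assumption 2 (Bounded domain).** The set $\operatorname{dom}f$ contains the starting point $z^0$ and has diameter at most $D$.

## 2. The splitting schemes

### 2.1. Problem and algorithms

**Problem 1.** Let $f\in\Gamma_0(\mathbf H)$, let $g$ be convex with a $1$-Lipschitz gradient, and let $S=-S^*$ be bounded and linear. Find $z^*$ such that
$$0\in\partial f(z^*)+\nabla g(z^*)+Sz^*.$$

We measure accuracy with the pre-primal-dual gap of [7] and its supremum:
$$\mathcal G(z;x)=(f+g)(z)-(f+g)(x)-\langle Sz,x\rangle,\qquad \operatorname{Gap}(z)=\sup_{x\in\operatorname{dom}f}\mathcal G(z;x).$$

We normalize the stepsize to one and use no relaxation, except in Proposition 4.1. FBS is then the iteration
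$$z^{n+1}=(U_n+\partial f+S)^{-1}\big(U_nz^n-\nabla g(z^n)\big),\tag{2.1}$$
and PPA is the case $g=0$. The ergodic iterate is $\overline z^k=\frac1k\sum_{n=1}^kz^n$.

We need FBF only for $g=0$ and $\|S\|<1$, where it reads
$$x^{n+1}=(U_n+\partial f)^{-1}(U_nz^n-Sz^n),\qquad z^{n+1}=x^{n+1}+U_n^{-1}S(z^n-x^{n+1}).\tag{2.2}$$
The *proximal iterates* are $z^1,z^2,\dots$ in (2.1) and $x^1,x^2,\dots$ in (2.2). These are the points averaged in [7].

### 2.2. The fundamental inequalities

The first inequality below is standard. The second extends the monotonicity of proximal point step lengths [3], and it is where the direction of the metrics matters.

**Lemma 2.1 (Fundamental inequalities).** *Suppose that Assumption 1 holds and that $(z^n)$ is generated by (2.1). Put $p^n=z^{n-1}-z^n$ and $a_n=\|p^n\|^2_{U_{n-1}}$. Then for all $n\ge1$ and $x\in\operatorname{dom}f$,*
$$\mathcal G(z^n;x)\le\langle U_{n-1}p^n,z^n-x\rangle+\tfrac12\|p^n\|^2,\tag{2.3}$$
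$$\|p^{n+1}-p^n\|^2\le2(a_n-a_{n+1}).\tag{2.4}$$

*Proof.* We have $U_{n-1}p^n-\nabla g(z^{n-1})-Sz^n\in\partial f(z^n)$. Add the corresponding subgradient inequality to
$$g(z^n)-g(x)\le\langle\nabla g(z^{n-1}),z^n-x\rangle+\tfrac12\|p^n\|^2$$
and use $\langle Sz^n,z^n\rangle=0$. This gives (2.3).

Let $u=\nabla g(z^{n-1})-\nabla g(z^n)$, so that $\langle u,p^n\rangle\ge\|u\|^2$ by cocoercivity. Monotonicity of $\partial f+S$ at $z^n$ and $z^{n+1}$ yields
$$a_{n+1}\le\langle U_{n-1}p^n,p^{n+1}\rangle-\langle u,p^{n+1}\rangle\le\langle U_{n-1}p^n,p^{n+1}\rangle+\tfrac14\|p^{n+1}-p^n\|^2 .$$
Because $I\preceq U_{n-1}\preceq U_n$, it follows that
$$\|p^{n+1}-p^n\|^2\le a_{n+1}+a_n-2\langle U_{n-1}p^n,p^{n+1}\rangle\le a_n-a_{n+1}+\tfrac12\|p^{n+1}-p^n\|^2 .\qquad\square$$

## 3. Nonergodic and ergodic convergence

Under Assumption 1 the distance to a solution can increase, so the usual Fejér argument is unavailable. We use instead that a bounded trajectory must keep turning, which by (2.4) costs speed.

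**Theorem 3.1 (Nonergodic convergence).** *Under Assumptions 1 and 2, the iterates of (2.1) satisfy, for all $k\ge1$,*
$$\|z^k-z^{k-1}\|^2_{U_{k-1}}\le\frac{48D^2}{k}\qquad\text{and}\qquad\operatorname{Gap}(z^k)\le\frac{14D^2}{\sqrt k}.$$

*Proof.* We prove the first bound by induction, starting from $a_1\le2D^2$. Fix $k\ge2$, and let $n=\lceil k/2\rceil$ and $\ell=k-n+1$. By (2.4), the sequence $(a_i)$ is nonincreasing. Summation by parts, the Cauchy–Schwarz inequality, and (2.4) give
$$
\frac{\ell a_k}{2}\le\sum_{i=n}^k\|p^i\|^2=\langle p^n,z^{n-1}-z^k\rangle+\sum_{i=n}^{k-1}\langle p^{i+1}-p^i,z^i-z^k\rangle\le D\sqrt{3\ell a_n}.
$$
Since $a_n\le 48D^2/n$ and $n\ell\ge k^2/4$, we get $a_k^2\le12D^2a_n/\ell\le(48D^2/k)^2$.

Finally, (2.3) and $\|p^k\|\le D$ give $\operatorname{Gap}(z^k)\le(\sqrt2+\frac12)D\sqrt{a_k}\le14D^2/\sqrt k$. $\square$

**Theorem 3.2 (Ergodic convergence).** *Under Assumptions 1 and 2, the iterates of (2.1) satisfy, for all $k\ge1$,*
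$$\operatorname{Gap}(\overline z^k)\le\frac{D^2}{2k}\Big(1+\delta\min\{d,28\sqrt k\}\Big).$$

*Proof.* Fix $x\in\operatorname{dom}f$. By Jensen's inequality, $k\,\mathcal G(\overline z^k;x)$ is at most the sum $\Sigma$ of the right-hand sides of (2.3) over $n=1,\dots,k$.

Write $U_{n-1}=I+(U_{n-1}-I)$. The terms $\langle p^n,z^n-x\rangle+\frac12\|p^n\|^2$ telescope, so Theorem 3.1 gives
$$\Sigma\le\tfrac12D^2+\delta D\sum_{n=1}^k\|p^n\|\le\tfrac12D^2+14\delta D^2\sqrt k .$$

For $d<\infty$, we also use the trace argument of [9]. With $U_{-1}=I$,
$$
\begin{aligned}
2\Sigma&\le\sum_{n=1}^k\Big(\|z^{n-1}-x\|_{U_{n-1}}^2-\|z^n-x\|_{U_{n-1}}^2\Big)\\
&\le D^2+D^2\sum_{n=0}^{k-1}\operatorname{tr}(U_n-U_{n-1})\le D^2(1+\delta d).\qquad\square
\end{aligned}
$$

## 4. Lower bounds

In every example of this section, $g=0$ and $f\ge f(0)=0$. Thus $0$ solves Problem 1, and $\operatorname{Gap}(z)\ge\mathcal G(z;0)=f(z)$.

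### 4.1. Relaxation parameter two

The mechanism is easiest to see for the fully relaxed PPA,
$$x^n=(U_n+\partial f+S)^{-1}U_nz^n,\qquad z^{n+1}=2x^n-z^n .\tag{4.1}$$
Under (1.2), the averages of the points $x^n$ have an $O(1/k)$ gap [7, Theorem 3.2].

**Proposition 4.1 (No ergodic convergence).** *For every $\delta\in(0,1]$ there is an instance on $\ell^2(\mathbb Z)$ that satisfies Assumptions 1 and 2 and in which $\mathcal G(z;0)\ge\delta/4$ for every finite affine combination $z$ of the points $x^n$ of (4.1).*

*Proof.* Let $(e_i)$ be the standard basis. Let $U_n$ be diagonal, with entries $1+\delta$ at the indices $i\le n$ and $1$ elsewhere. Put $q=1-\sqrt{\delta/(1+\delta)}$, and define a bounded skew map by
$$\langle Se_i,e_{i+j}\rangle=s_j:=(1+\delta)\operatorname{sgn}(j)(-q)^{|j|}.$$
Set $z^n=e_n$, $x^n=\frac12(e_n+e_{n+1})$, and $u^n=U_n(z^n-x^n)-Sx^n$.

The quantity $4\langle Sx^n,x^{n+j}\rangle=s_{j-1}+2s_j+s_{j+1}$ is odd in $j$. It equals $-1$ for $j=1$ and $\delta(-q)^{j-1}$ for $j\ge2$. The quantity $4\langle U_n(z^n-x^n),x^{n+j}\rangle$ equals $1+\delta$, $\delta$, $-1$ for $j=-1,0,1$, and vanishes otherwise. Hence $\langle u^n,x^{n+j}\rangle\le\delta/4$, with equality for $j=0$. Define
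$$f(x)=\max\Big\{\tfrac\delta4\|x\|_1,\ \sup_{n\ge0}\langle u^n,x\rangle\Big\}+\iota_{\{\|x\|\le1\}}(x).$$
Then $u^n\in\partial f(x^n)$, so (4.1) holds. The coordinates of any affine combination $z$ of the $x^n$ sum to one, so $f(z)\ge\delta/4$. $\square$

Without relaxation, Theorem 3.1 rules out such an example. We now replace $e_n$ by a smooth bump that moves slowly.

### 4.2. A traveling wave

Fix $m\ge1$. Let $E$ be the space of real trigonometric polynomials of degree at most $m$, with $\langle u,v\rangle=\int_0^{2\pi}uv$. Differentiation is a skew map on $E$ of norm $m$. We write $u_\theta=u(\cdot-\theta)$.

**Lemma 4.2 (The profile).** *There is an absolute constant $c_1>0$ such that $E$ contains an even function $\phi$, nonincreasing on $[0,\pi]$, with*
$$\phi(\pi)=0,\qquad\|\phi\|=1,\qquad\phi(0)^2\ge c_1m .$$
*The function $\Gamma(\tau)=\langle\phi,\phi_\tau\rangle$ is even, is nonincreasing on $[0,\pi]$, and satisfies*
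$$1-\Gamma(\tau)\ge\tfrac13c_1^2\min\{1,m^2\tau^2\}\qquad(|\tau|\le\pi).\tag{4.2}$$

*Proof.* Let $\ell=\lceil m/2\rceil$, and integrate against the Jackson kernel:
$$\psi(t)=\int_t^\pi\sin s\,\Big(\frac{\sin(\ell s/2)}{\sin(s/2)}\Big)^4ds .$$
The integrand is an odd trigonometric polynomial of degree $2\ell-1\le m$, so $\psi\in E$ is even. On $[0,\pi]$ the integrand lies between $0$ and $s\min\{\ell,\pi/s\}^4$. On $[0,1/\ell]$ it is at least $(2/\pi)^5\ell^4s$. Therefore $\psi(0)\ge\frac12(2/\pi)^5\ell^2$, and $\psi(t)=O(\min\{\ell^2,t^{-2}\})$ on $[0,\pi]$. Thus $\|\psi\|^2=O(\ell^3)$, and we take $\phi=\psi/\|\psi\|$.

For $\tau\in[0,\pi]$,
$$-\Gamma'(\tau)=\int_0^\pi\phi'(t)\big(\phi(\tau+t)-\phi(\tau-t)\big)\,dt\ge0,$$
because $\phi(t)$ is a nondecreasing function of $\cos t$ and $\cos(\tau+t)\le\cos(\tau-t)$.

It therefore suffices to prove (4.2) for $|\tau|\le1/m$. There, Parseval's identity and the bound $1-\cos s\ge s^2/3$ on $[-1,1]$ give $1-\Gamma(\tau)\ge\tau^2\|\phi'\|^2/3$. Finally, $\|\phi'\|\ge\int_0^{2\pi}\phi|\phi'|=\phi(0)^2\ge c_1m$. $\square$

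The metrics are built from the $2\pi$-periodic sawtooth $w$ with $w(t)=t/(2\pi)$ on $[0,2\pi)$. For $t,\tau\in[0,2\pi)$ and smooth periodic $u$,
$$w(t-\tau)-w(t)=\mathbf 1_{[0,\tau)}(t)-\frac{\tau}{2\pi},\qquad\int_0^{2\pi}wu'=u(0)-\frac1{2\pi}\int_0^{2\pi}u .\tag{4.3}$$
Define $W(\theta):E\to E$ by $\langle W(\theta)u,v\rangle=\int_0^{2\pi}w_\theta uv$. Then $0\preceq W(\theta)\preceq I$ and $W(\theta)u_\theta=(W(0)u)_\theta$.

Put $\chi=(W(0)-\frac12I)\phi'$. The next lemma shows that the correlation of $\chi$ with $\phi$ is of order $m$, and that no translate of $\phi$ does much better.

**Lemma 4.3 (The sawtooth inequality).** *Let $\Lambda(\tau)=\langle\chi,\phi_\tau\rangle$. Then for $|\tau|\le\pi$,*
$$\Lambda(0)=\frac{\phi(0)^2}{2}-\frac1{4\pi},\qquad\Lambda(\tau)\le\Lambda(0)+\frac{1-\Gamma(\tau)}{4\pi}.$$

*Proof.* Both $w-\frac12$ and $\phi'$ are odd almost everywhere, so $\Lambda$ is even. Let $\tau\in[0,\pi]$. A change of variables gives $\Lambda(-\tau)=\int_0^{2\pi}(w_\tau-\frac12)\phi_\tau'\phi$. Adding $\Lambda(\tau)$ and using (4.3), we obtain
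$$
\begin{aligned}
2\Lambda(\tau)&=\int_0^{2\pi}(w-\tfrac12)(\phi\phi_\tau)'+\int_0^{2\pi}(w_\tau-w)\phi_\tau'\phi\\
&=\phi(0)\phi(\tau)-\frac{\Gamma(\tau)}{2\pi}+\int_0^\tau\phi'(t-\tau)\phi(t)\,dt+\frac{\tau\,\Gamma'(\tau)}{2\pi}.
\end{aligned}
$$
On $[0,\tau]$ we have $\phi'(t-\tau)\ge0$ and $\phi(t)\le\phi(0)$, so the remaining integral is at most $\phi(0)(\phi(0)-\phi(\tau))$. Since $\Gamma'(\tau)\le0$, we conclude that $2\Lambda(\tau)\le\phi(0)^2-\Gamma(\tau)/(2\pi)$, with equality at $\tau=0$. $\square$

We pair the bump with a damped copy, which supplies the slack needed for discretization. Let $\alpha=\delta/3$ and $\mathbf E=E\times E$, a space of dimension $4m+2$. For $\theta\in[0,1]$, define
$$Z(\theta)=(\phi_\theta,\,e^{-\theta}\phi_\theta),\qquad V(\theta)=(I+\alpha W(\theta))\oplus I,\qquad K(u,v)=\big((1+\tfrac\alpha2)u',\,v'\big).$$
The map $K$ is skew, and $\|K\|\le2m$. The force that the objective must exert to keep the wave moving is
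$$G(\theta):=-V(\theta)Z'(\theta)-KZ(\theta)=(\alpha\chi_\theta,\,e^{-\theta}\phi_\theta).$$

**Proposition 4.4 (The wave).** *Let $P(\theta)=\frac12e^{-2\theta}$. The following hold for all $\theta,\vartheta\in[0,1]$:*

1. $P(\vartheta)-P(\theta)-\langle G(\theta),Z(\vartheta)-Z(\theta)\rangle\ge\frac1{30}c_1^2\min\{1,m^2(\vartheta-\theta)^2\}$.
2. $\langle G(\theta),Z(\theta)\rangle\ge c_1\delta m/6$.
3. $\|Z^{(j)}\|=O(m^j)$ *for* $0\le j\le3$, $\ \|V'\|=O(m)$, *and* $\langle VZ'',Z'\rangle=O(m^2)$.

*Proof.* Part 1: With $\tau=\vartheta-\theta$, the left-hand side equals
$$\alpha\big(\Lambda(0)-\Lambda(\tau)\big)+\tfrac12\|e^{-\vartheta}\phi_\vartheta-e^{-\theta}\phi_\theta\|^2\ \ge\ \Big(e^{-2}-\frac\alpha{4\pi}\Big)\big(1-\Gamma(\tau)\big).$$
Now use $e^{-2}-\alpha/(4\pi)\ge1/10$ and (4.2).

Part 2: We have $\langle G,Z\rangle=\alpha\Lambda(0)+e^{-2\theta}\ge\alpha\phi(0)^2/2$.

Part 3: The first two bounds hold because the generator of the translations has norm $m$. By (4.3),
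$$\langle VZ'',Z'\rangle=\frac\alpha2\Big(\phi'(0)^2-\frac{\|\phi'\|^2}{2\pi}\Big)-e^{-2\theta}\|\phi+\phi'\|^2 .$$
This is $O(m^2)$ because $\phi'(0)=0$. $\square$

### 4.3. Discretization

Fix $k\ge1$, and let $\sigma=1/k$, $\theta_0=0$, and $\xi^0=Z(0)$. For $n=1,\dots,k$, set
$$s_n=1+\alpha n\sigma,\qquad\sigma_n=\sigma/s_n,\qquad\theta_n=\theta_{n-1}+\sigma_n,$$
$$\xi^n=Z(\theta_n),\qquad p^n=\xi^{n-1}-\xi^n,\qquad M_{n-1}=s_nV(\theta_n).$$
Then $\frac34\sigma\le\sigma_n\le\sigma$, $\ \sigma_{n+1}-\sigma_n=O(\sigma^2)$, and $\theta_k\le1$. Put $S_0=\sigma K$, and let $M_n=M_{k-1}$ for $n\ge k$.

The metrics $M_n$ satisfy Assumption 1. Indeed, $I\preceq M_n\preceq(1+\alpha)^2I\preceq(1+\delta)I$. Moreover, (4.3) gives $V(\theta_{n+1})\succeq V(\theta_n)-\frac{\alpha\sigma_{n+1}}{2\pi}I$, so for $1\le n<k$,
$$M_n-M_{n-1}\succeq\alpha\sigma V(\theta_n)-\frac{\alpha\sigma}{2\pi}I\succeq0 .$$
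Part 3 of Proposition 4.4 also gives
$$\|M_n-M_{n-1}\|=O(\sigma m),\qquad p^n=-\sigma_nZ'(\theta_n)+\tfrac12\sigma_n^2Z''(\theta_n)+O(\sigma^3m^3).\tag{4.4}$$

Each algorithm needs slightly different subgradients in order to follow the points $\xi^n$. The next proposition handles all of them at once.

**Proposition 4.5 (Interpolation).** *For every $C_0\ge0$ there is $c_2\in(0,\frac14]$ with the following property. Suppose that $m^2\le c_2k$ and $\delta m\ge24/c_1$. Let $|\omega|\le1$, let $\mathbf r^n\in\mathbf E$ satisfy $\|\mathbf r^n\|\le C_0\sigma^3m^3$, and put*
$$\mathbf u^n=M_{n-1}p^n-S_0\xi^n-\omega S_0p^n+\mathbf r^n\qquad(1\le n\le k).\tag{4.5}$$
*Then there is a convex piecewise affine function $F:\mathbf E\to\mathbb R$ such that $F\ge F(0)=0$, $\ \mathbf u^n\in\partial F(\xi^n)$ for $1\le n\le k$, and*
$$F\ge\frac{c_1\delta m}{12k}\quad\text{on the affine hull of }\xi^0,\dots,\xi^k .$$

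*Proof.* In this proof, implied constants may depend on $C_0$ but not on $c_2$.

*Step 1: The discretization error.* Let $\mathbf e^n=\mathbf u^n-\sigma G(\theta_n)$ and $\Xi=\frac12VZ''+\omega KZ'$. By (4.4),
$$\mathbf e^n=\sigma\sigma_n\Xi(\theta_n)+O(\sigma^3m^3).$$
Proposition 4.4 and the skewness of $K$ show that $\|\Xi\|=O(m^2)$, $\|\Xi'\|=O(m^3)$, and $\langle\Xi,Z'\rangle=O(m^2)$. Since $\sigma m^2\le1$, it follows that
$$\|\mathbf e^n\|=O(\sigma^2m^2),\qquad\|\mathbf e^{n+1}-\mathbf e^n\|=O(\sigma^3m^3),$$
$$\langle\mathbf e^n,p^n\rangle=O(\sigma^3m^2+\sigma^4m^4)=O(\sigma^3m^2).$$

*Step 2: The function values.* Let $\nu_n=\sum_{i=1}^n\langle\mathbf e^i,\xi^i-\xi^{i-1}\rangle$, so that $\nu_n=O(\sigma^2m^2)$. For $1\le j,n\le k$, consider
$$R_{j,n}=\nu_j-\nu_n-\langle\mathbf e^n,\xi^j-\xi^n\rangle .$$
Each of its terms is $O(\sigma^2m^2)$. Up to sign, $R_{j,n}$ is also the sum of $\langle\mathbf e^i-\mathbf e^n,p^i\rangle$ over $\min\{j,n\}<i\le\max\{j,n\}$, and this sum is $O(\sigma^4m^4(j-n)^2)$. Because $|\theta_j-\theta_n|\ge\frac34\sigma|j-n|$, we get
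$$R_{j,n}=O(\sigma m^2)\cdot\sigma\min\{1,m^2(\theta_j-\theta_n)^2\}.$$
Put $F_n=\sigma P(\theta_n)+\nu_n$. If $c_2$ is small enough, the slack in Part 1 of Proposition 4.4, multiplied by $\sigma$, absorbs $R_{j,n}$. Therefore
$$F_j\ge F_n+\langle\mathbf u^n,\xi^j-\xi^n\rangle\qquad(1\le j,n\le k).\tag{4.6}$$
After decreasing $c_2$, we also have $0\le F_n\le\sigma$ and $|\langle\mathbf e^n,\xi^n\rangle|\le\sigma$.

*Step 3: The function.* Let $\beta=\sigma(c_1\delta m/6-2)$, so that $\beta\ge c_1\delta m/(12k)$. The linear functional $\mu(u,v)=\int_0^{2\pi}u\big/\int_0^{2\pi}\phi$ equals $1$ at every $\xi^n$. Define
$$F(\xi)=\max\Big\{0,\ \beta\mu(\xi),\ \max_{1\le n\le k}\big[\beta+F_n+\langle\mathbf u^n,\xi-\xi^n\rangle\big]\Big\}.$$
By (4.6) and $F_n\ge0$, the $n$th affine piece is active at $\xi^n$, so $\mathbf u^n\in\partial F(\xi^n)$. Part 2 of Proposition 4.4 gives $\langle\mathbf u^n,\xi^n\rangle\ge\beta+\sigma$, so $F(0)=0$. Finally, $F\ge\beta\mu=\beta$ on the affine hull. $\square$

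### 4.4. The main lower bound

**Theorem 4.6 (Lower bound for PPA and FBF).** *There are absolute constants $c>0$ and $C\ge1$ with the following property. Let $\delta\in(0,1]$, let $k,d\ge1$ be integers with $\delta\min\{d,\sqrt k\}\ge C$, and put*
$$b=\frac{c\,\delta\min\{d,\sqrt k\}}{k}.$$

1. *For each of PPA and FBF, there are an instance of Problem 1 on $\mathbb R^d$, a starting point $z^0$, and metrics satisfying Assumption 1 such that*
$$\mathcal G(z;0)=f(z)\ge b$$
*for every $z$ in the affine hull of the first $k$ proximal iterates. The instance has $g=0$, $\|S\|\le\frac12$, and $f\ge f(0)=0$. Both $z^0$ and $\operatorname{dom}f$ lie in the ball of radius $2$ about the solution $0$, and $z^0\in\operatorname{dom}f$ for PPA.*
2. *The same holds on $\mathbb R^N$, for some $N\le(k+1)d$, with diagonal metrics whose entries lie in $\{1,1+\delta\}$.*

*Proof.* Let $C_0$ be the absolute constant found in Step 3, and let $c_2$ be given by Proposition 4.5. Put $c_3=\min\{\frac16,\sqrt{c_2}\}$ and $m=\lfloor c_3\min\{d,\sqrt k\}\rfloor$. For $C$ large enough,
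$$m\ge\tfrac12c_3\min\{d,\sqrt k\},\qquad\delta m\ge24/c_1,\qquad4m+2\le d,\qquad m^2\le c_2k .$$
In particular, $\|S_0\|\le2\sigma m\le\frac12$. We take $c=c_1c_3/24$.

*Step 1: The embedding.* We construct an isometry $J$ of $\mathbf E$ into the ambient space, and metrics $U_n$ satisfying Assumption 1, such that
$$J^*U_nJ=M_n,\qquad\|J^*U_nU_{n-1}^{-1}J-I\|=O(\sigma m).\tag{4.7}$$

For Part 1, take any isometry $J:\mathbf E\to\mathbb R^d$ and let $U_n=JM_nJ^*+I-JJ^*$. Then (4.7) follows from (4.4).

For Part 2, put $\Delta_0=M_0-I$, $\ \Delta_n=M_n-M_{n-1}$ for $1\le n<k$, and $\Delta_k=(1+\delta)I-M_{k-1}$. These maps are positive semidefinite and sum to $\delta I$. Hence
$$J\xi=\delta^{-1/2}\big(\Delta_0^{1/2}\xi,\dots,\Delta_k^{1/2}\xi\big)$$
is an isometry into $\mathbf E^{k+1}\cong\mathbb R^N$. For $n<k$, let $U_n$ multiply blocks $0,\dots,n$ by $1+\delta$ and fix the others. Let $U_n=U_{k-1}$ for $n\ge k$. Then $J^*U_nJ=M_n$, and $J^*U_nU_{n-1}^{-1}J-I=\Delta_n$ for $1\le n<k$. So (4.7) holds again.

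In both cases, given a function $F$ from Proposition 4.5, define
$$S=JS_0J^*,\qquad f=F\circ J^*+\iota_{\{J\xi\,:\,\|\xi\|\le2\}}.\tag{4.8}$$
Since $\|\xi^n\|\le\sqrt2$, any vector $u$ with $J^*u=\mathbf u^n$ belongs to $\partial f(J\xi^n)$. It remains to choose $\omega$ and $\mathbf r^n$ so that the proximal iterates are the points $J\xi^n$.

*Step 2: PPA.* Take $\omega=0$, $\mathbf r^n=0$, and $z^0=J\xi^0$. Then $J^*(U_{n-1}Jp^n-SJ\xi^n)=\mathbf u^n$. The resolvent in (2.1) is single-valued, so $z^n=J\xi^n$ for $n\le k$.

*Step 3: FBF.* Put $U_{-1}=U_0$ and $q^0=Jp^1$, and define
$$q^n=Jp^n+U_{n-2}^{-1}Sq^{n-1}\quad(1\le n\le k),\qquad z^n=J\xi^n+U_{n-1}^{-1}Sq^n\quad(0\le n\le k).$$
Then $q^n=z^{n-1}-J\xi^n$ for $n\ge1$, so the second update in (2.2) holds with $x^n=J\xi^n$. The first update requires $U_{n-1}q^n-Sz^{n-1}\in\partial f(J\xi^n)$. The image of this vector under $J^*$ is (4.5) with $\omega=0$ and
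$$\mathbf r^n=\big(J^*U_{n-1}U_{n-2}^{-1}J-I\big)S_0J^*q^{n-1}+S_0J^*(q^{n-1}-q^n).$$
From $\|S\|\le\frac12$ and (4.4) we get $\|q^n\|=O(\sigma m)$. Since $\|S\|\le 2\sigma m$, it follows that $q^n=Jp^n+O(\sigma^2m^2)$, and then $q^n-q^{n-1}=O(\sigma^2m^2)$. By (4.7), $\|\mathbf r^n\|\le C_0\sigma^3m^3$ for an absolute constant $C_0$ that does not depend on $c_2$. Thus Proposition 4.5 applies. Finally, $\|z^0\|\le\sqrt2+O(\sigma m)\le2$ when $c_2$ is small. $\square$

Replacing $f$ by $t^2f(\cdot/t)$ and $z^0$ by $tz^0$ multiplies the iterates by $t$ and the gap by $t^2$. We call this *scaling by $t$*.

**Corollary 4.7 (The sharp ergodic rate).** *There is an absolute constant $c'>0$ such that the following holds for all integers $k,d\ge1$, all $\delta\in(0,1]$, and all $D>0$. The supremum $\mathcal E$ of $\operatorname{Gap}(\overline z^k)$ over all runs of (2.1) on $\mathbb R^d$ that satisfy Assumptions 1 and 2 obeys*
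$$c'\,\frac{D^2(1+\delta\min\{d,\sqrt k\})}{k}\ \le\ \mathcal E\ \le\ 14\,\frac{D^2(1+\delta\min\{d,\sqrt k\})}{k}.$$
*The same bounds hold if only runs of PPA are admitted.*

*Proof.* The upper bound is Theorem 3.2. If $\delta\min\{d,\sqrt k\}\ge C$, scale the PPA instance of Theorem 4.6 by $D/4$. Otherwise, take $g=0$, $S=0$, $U_n=I$, and $z^0=De_1$. Let $f(z)=Dz_1/(2k)$ on the segment $[0,De_1]$ and $f=\infty$ elsewhere. Then $z^n=(1-\frac n{2k})De_1$ for $n\le k$, so $\operatorname{Gap}(\overline z^k)\ge D^2/(4k)$. $\square$

## 5. Applications

### 5.1. Diagonal stepsizes in the Chambolle–Pock algorithm

**Theorem 5.1 (One cut per coordinate).** *Let $\delta,k,d,b$, and $N$ be as in Theorem 4.6. There is a run of (1.1) on $\mathbb R^N\times\mathbb R^N$ such that*
$$f_0(x)+h(Bx)-\min(f_0+h\circ B)\ge b$$
*for every $x$ in the affine hull of $x^0,\dots,x^k$. In this run $\|B\|\le\frac12$, and the domains of $f_0$ and $h^*$ lie in the ball of radius $2$ and contain the starting points. The metrics $U_n=U_n'$ are diagonal and nondecreasing, with entries in $\{1,1+\delta\}$.*

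*Proof.* Use $J$, $U_n$, and $S$ from Part 2 of Theorem 4.6, and let $B=-S$. Define $f_0$ by (4.8) with $\omega=1$ and $h^*$ by (4.8) with $\omega=-1$, taking $\mathbf r^n=0$ in both cases. The points $x^n=y^n=J\xi^n$ satisfy (1.1) because
$$J^*\big(U_{n-1}(x^{n-1}-x^n)-B^*y^{n-1}\big)=M_{n-1}p^n-S_0\xi^n-S_0p^n,$$
$$J^*\big(U_{n-1}(y^{n-1}-y^n)+B(2x^n-x^{n-1})\big)=M_{n-1}p^n-S_0\xi^n+S_0p^n .$$
Since $h^*\ge h^*(0)=0$, we have $h\ge h(0)=0$. So the optimal value is $0$, and the objective is at least $f_0$, which is at least $b$ on the affine hull. $\square$

### 5.2. Arbitrary post-processing

In a fixed metric, the ergodic iterate is an $O(D^2/k)$-solution of every problem with domain diameter $D$ that is consistent with the trajectory. Under Assumption 1, no such point need exist.

**Corollary 5.2 (Indistinguishable problems).** *Let $\delta,k,d$, and $b$ be as in Theorem 4.6. There are two instances on $\mathbb R^{d+1}$, satisfying Assumptions 1 and 2 with $D=5$, that have the same $S$, the same metrics, and the same PPA iterates $z^0,\dots,z^k$. Every point has gap at least $b$ in at least one of them.*

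*Proof.* Add to the PPA instance of Theorem 4.6 a coordinate $y$ on which $S$ vanishes and the metric is $1$. Start at $y^0=0$, and let
$$f^\pm(z,y)=\max\{f(z),\,b|y\mp1|\}+\iota_{[-1,1]}(y).$$
Since $f(z^n)\ge b$, we have $\partial f(z^n)\times\{0\}\subseteq\partial f^\pm(z^n,0)$. Both runs therefore produce the points $(z^n,0)$. Testing against $(0,\pm1)$ shows that the two gaps at any point $(z,y)$ sum to at least $b|y-1|+b|y+1|\ge2b$. $\square$

### 5.3. Examples in infinite dimension

The instances in Theorem 4.6 depend on $k$. Direct sums remove this dependence at a logarithmic cost. They also show that the convergence theorem of [6] becomes false if the order in (1.2) is reversed.

**Theorem 5.3 (Slow convergence and divergence).** *There is an absolute constant $c''>0$ such that, for every $\delta\in(0,1]$, each of the following occurs for some run of PPA on $\ell^2$ with diagonal metrics satisfying Assumption 1.*

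1. *Assumption 2 holds, and for all large $k$, every point in the affine hull of $z^1,\dots,z^k$ has gap at least $c''\delta/(\sqrt k\log^2k)$.*
2. *The problem has a unique solution, and $\|z^k\|\ge c''\sqrt\delta\,k^{1/4}/\log k$ for all large $k$.*

*Proof.* For each $j\ge1$ with $\delta2^{j/2}\ge C$, take the diagonal PPA instance of Theorem 4.6 with $k=d=2^j$. Denote its objective by $f_j$ and its bound by $b_j=c\delta2^{-j/2}$.

Part 1: Scale the $j$th instance by $1/j$ and form the Hilbert direct sum. The objectives are nonnegative and vanish at $0$, so their sum is closed, proper, and convex. Its domain is bounded because $\sum_j j^{-2}<\infty$. Each resolvent fixes $0$ and is nonexpansive in its metric, so PPA acts blockwise.

To ensure that the starting point lies in the domain, discard the first step and its metric. For $2^{j-1}\le k<2^j$, block $j$ then contributes at least $b_j/j^2$ to the gap on the affine hull. The other blocks contribute nonnegative amounts.

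Part 2: Before scaling, add to the $j$th instance a coordinate $y$ on which $S$ vanishes and the metric is $1$, and start at $y^0=0$. With $\kappa_j=(b_j/2^{j+1})^{1/2}$, replace $f_j$ by
$$\widehat f_j(z,y)=\max\{f_j(z)-\kappa_jy,\ \varepsilon_j\|(z,y)\|\}.$$
At the points $(z^n,\kappa_jn)$ with $1\le n\le2^j$, the first entry is at least $b_j/2$. It is therefore the active entry when $\varepsilon_j>0$ is small, and these points are the PPA iterates. Now scale by $1/j$ and form the direct sum. For $2^{j-1}\le k<2^j$,
$$\|z^k\|\ge\frac{\kappa_j2^{j-1}}{j}=\frac{\sqrt{c\delta/8}\;2^{j/4}}{j}.$$
The total objective $f$ vanishes at $0$ and is positive elsewhere. If $-Sz\in\partial f(z)$, then $f(z)\le f(0)-\langle Sz,z\rangle=0$. Hence $0$ is the only solution. $\square$

### 5.4. New and old convergence rates

The table compares ergodic gap bounds for PPA with $D=1$ and metrics between $I$ and $(1+\delta)I$, where $\delta\le1$.

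| Metrics | Relaxation | Ergodic gap | Reference |
|---|---|---|---|
| nonincreasing | $1$ or $2$ | $O(1/k)$ | [7] |
| nondecreasing | $1$ | $O((1+\delta d)/k)$ | argument of [9] |
| nondecreasing | $1$ | $\Theta((1+\delta\min\{d,\sqrt k\})/k)$ in the worst case | Corollary 4.7 |
| nondecreasing, $d=\infty$ | $2$ | can stay at least $\delta/4$ | Proposition 4.1 |

## 6. Conclusion

The direction of the metric condition in Davis's ergodic theorem is essential. For unrelaxed PPA and FBS with nondecreasing metrics on a bounded domain, the dimension factor in the trace bound is necessary up to $d\approx\sqrt k$. Beyond that point, for fixed $\delta\le1$, the worst-case ergodic and nonergodic gaps both have order $1/\sqrt k$.

Our metrics are chosen adversarially. The lower bounds limit every analysis that uses only their monotonicity and their bounds, but they do not show that a particular rule such as AdaGrad is slow. We have not proved a matching upper bound for FBF, and we do not know whether the logarithms in Theorem 5.3 can be removed.
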